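\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Int}{int}

\title[Multiplicity Loci of Algebraic Boundaries]{Multiplicity Loci of Algebraic Boundaries of Convex Semi-algebraic Sets}
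\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dual variety, Normal cone, Tangent cone, Convex semi-algebraic set, Hyperbolic polynomial, Whitney stratification}
\subjclass[2020]{14P10, 14N05, 52A20, 14Q15}

\begin{document}

\begin{abstract}
Dai, Li, Yang and Zhi showed that each irreducible component of the algebraic boundary of a dual convex body $K^\circ$ is dual to a variety in the Whitney~(a) stratification of the algebraic boundary $\VV(f)$ of $K$. We replace their list of candidates by a sublist that needs no stratification: the reduced components of the multiplicity loci of $f$ along which the tangent cone has non-vanishing transversal Hessian. For spectrahedra, and for all rigidly convex bodies, the resulting criterion is necessary and sufficient. If $K\subseteq\RR^n$ and $\deg f=d$, the new list has total degree at most $d^n$, which is the optimal order. We also prove the sharp bound $d(d-1)^{n-1}$ for the degree of the algebraic boundary of $K^\circ$.
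\end{abstract}

\maketitle

\section{Introduction}

Let $K\subseteq\RR^n$, $n\ge2$, be a semi-algebraic convex body with $0\in\Int(K)$, and let $K^\circ$ be its dual body. The Zariski closure of $\partial K$ is a hypersurface $\partial_aK=\VV(f)$, called the algebraic boundary of $K$. We take $f$ square-free and put $d=\deg f$. The equation of $\partial_aK^\circ$ governs the optimal value of a linear function on $K$, so one would like to find it from $f$.

Ranestad and Sturmfels \cite{RS} used projective duality to describe algebraic boundaries of convex hulls of varieties. For spectrahedra, Sturmfels and Uhler \cite[Proposition~2.4]{SU} related the dual boundary to the singular strata of the determinant. Sinn \cite{Sinn} treated arbitrary $K$. He proved that each component of $\partial_aK^\circ$ is dual to a variety $Z$ in which the set $\Ex(K)$ of extreme points is dense, and he characterized these varieties by the dimensions of normal cones \cite[Corollary~3.9]{Sinn}; see \cite{PSW} for the associated families of faces. Under a regularity hypothesis, he found them among the components of the iterated singular loci of $\partial_aK$ \cite[Theorem~3.16]{Sinn}. Dai, Li, Yang and Zhi \cite[Theorem~4.2]{DLYZ} removed the hypothesis by enlarging the list: $Z$ is always a component of a member of the Whitney~(a) filtration
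\[
\partial_aK=F_0\supset F_1\supset F_2\supset\cdots
\]
(see Definition~\ref{def:whitney}). This filtration is computed recursively from limits of tangent spaces. It can produce false candidates, even among the extreme points.

\begin{example}\label{ex:intro}
The body \emph{Xano} of \cite[Example~6.1]{DLYZ} is the closure $K$ of
\[
\{(x,y,z)\in\RR^3\mid x^4+(z+1)^3<(y+2)(z+1)^2,\ y<1,\ z>-1\}.
\]
Whitney's condition~(a) fails at the extreme point $p=(0,-2,-1)$, and $\{p\}$ is a component of $F_2$. However, $K$ contains the points $p+(s^3,2s^4,s^4)$ for all small $s\in\RR$. So every functional in the normal cone at $p$ vanishes on $(1,0,0)$, and this cone has dimension at most $2$. Hence the plane dual to $p$ is not a component of $\partial_aK^\circ$. This corrects an assertion made in \cite[Example~6.1]{DLYZ}, and it does not affect the theorem of that paper.
\end{example}

The failure can be seen in the lowest-order term of $f$ at $p$, which does not involve the variable $x$. This suggests the following question.

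\begin{question}
Do the lowest-order terms of $f$ suffice to find every $Z$ whose dual is a component of $\partial_aK^\circ$? When do they determine these varieties exactly?
\end{question}

For $x\in\VV(f)$, let $f_x$ be the lowest-order homogeneous part of $f(x+v)$. For $m\ge1$, let
\[
J_m=\langle\,\partial^\alpha f\mid |\alpha|<m\,\rangle .
\]
Its zeros are the points of multiplicity at least $m$. An irreducible $Z\subseteq\VV(f)$ is a \emph{Hessian subvariety} of $f$ if it is a component of $\VV(f)$, or if the Hessian matrix of $f_x$ has rank $\codim Z$ for general $x\in Z$. Our answer is as follows.

\begin{theorem}[Theorem~\ref{thm:main}]
Let $Z\subseteq\CC^n$ be an irreducible variety in which $Z\cap\Ex(K)$ is Zariski dense. Each of the following conditions implies the next.
\begin{enumerate}[\upshape(A)]
\item $\overline Z^*$ is an irreducible component of $\overline{\partial_aK^\circ}$.
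\item $Z$ is a Hessian subvariety of $f$.
\item $Z$ is a reduced component of one of the ideals $J_1,\dots,J_d$.
\item $Z$ is an irreducible component of one of the $F_i$.
\end{enumerate}
Conditions {\upshape(A), (B), (C)} are equivalent if $K$ is rigidly convex, for instance a spectrahedron. They are also equivalent, for any $K$, if $\VV(f_x)$ is irreducible for general $x\in Z$.
\end{theorem}

The theorem of \cite{DLYZ} is the implication (A)$\Rightarrow$(D). Condition (D) is strictly weaker than (C), even for planar spectrahedra (Example~\ref{ex:ellipses}). In every dimension, the Whitney list can have on the order of $d^n$ members while there is only one Hessian subvariety (Example~\ref{ex:cusps}). We also determine exactly which forms can occur as $f_x$ along a variety satisfying (A) (Proposition~\ref{prop:forms}).

The algorithm of \cite{DLYZ}, like that of Helmer and Nanda \cite{HN}, computes conormal spaces of strata found in earlier steps. The ideals $J_m$ are written down directly from $f$ and do not depend on one another. The Hessian condition also gives sharp control of the size of the output.

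\begin{theorem}[Corollary~\ref{cor:degree} and Example~\ref{ex:vertices}]
The degrees of the Hessian subvarieties of $f$ sum to at most $d^n$. Moreover,
\[
\deg\partial_aK^\circ\le d(d-1)^{n-1},
\]
with equality if and only if $\overline{\partial_aK}$ is smooth. For each $k\ge2$ there is a body with $d\le 2nk$ for which $\partial_aK^\circ$ has at least $k^n-1$ components.
\end{theorem}

Related degree counts are known for optimization problems with generic constraints \cite{NR}, and for spectrahedral shadows in terms of the matrix size \cite{FS}. Our bound allows arbitrary singularities and does not require $K$ to be basic closed.

\medskip
\noindent\textbf{Structure of the paper.}
Section~\ref{sec:duality} recalls the duality theory that we need. Section~\ref{sec:mult} introduces Hessian subvarieties and compares them with Whitney strata. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:count} contains the degree bounds and an algorithm, and Section~\ref{sec:examples} contains the examples.

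\section{Convex Bodies and Dual Varieties}\label{sec:duality}

This section fixes notation and recalls Sinn's criterion. Our sources are \cite{BCR,GKZ,Sinn}.

\subsection{Conormal Spaces, Dual Bodies and Normal Cones}

Varieties are complex, and ``dense'' means Zariski dense. We embed $\CC^n$ in $\PP^n$ by $x\mapsto(1:x)$, and likewise for the dual spaces. The projective closure of $Z$ is $\overline Z$.

\begin{definition}
For an irreducible variety $W\subsetneq\PP^n$, the \emph{conormal space} $C(W)\subseteq\PP^n\times(\PP^n)^*$ is the closure of the set of pairs $(x,H)$, where $x\in\Reg(W)$ and the hyperplane $H$ is tangent to $W$ at $x$. Its image in $(\PP^n)^*$ is the \emph{dual variety} $W^*$.
\end{definition}

The space $C(W)$ is irreducible of dimension $n-1$. The biduality theorem \cite[Chapter~1]{GKZ} says that $C(W^*)=C(W)$ after exchanging the factors.

The dual body of $K$ is $K^\circ=\{l\mid\langle l,y\rangle\ge-1\text{ for all }y\in K\}$. All components of $\partial_aK$ and $\partial_aK^\circ$ have codimension one \cite[Section~2]{Sinn}, and we take $f$ real. For $x\in\partial K$, the \emph{tangent cone} $T_K(x)$ is the Euclidean closure of $\bigcup_{s>0}(K-x)/s$. Its dual cone is the \emph{normal cone}
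\[
N_K(x)=\{l\mid\langle l,y-x\rangle\ge0\text{ for all }y\in K\}.
\]
Thus $N_K(x)^\perp$ is the largest linear subspace contained in $T_K(x)$. If a polynomial $h$ vanishes at $x$ and is nonnegative on $K$, then $\nabla h(x)\in N_K(x)$.

\subsection{Active Varieties}

A semi-algebraic set has the same dimension as its Zariski closure \cite[Proposition~2.8.2]{BCR}. Consequently, if a semi-algebraic set $S\subseteq\RR^n$ is dense in an irreducible variety $Z$, then $S$ contains a nonempty open semi-algebraic subset of the manifold $\Reg(Z)\cap\RR^n$. We call such a subset a \emph{smooth piece} of $S$. It is again dense in $Z$.

\begin{definition}
An irreducible variety $Z\subseteq\CC^n$ of codimension $c\ge1$ is \emph{active} for $K$ if the semi-algebraic set
\[
S_Z=\{x\in Z\cap\partial K\mid\dim N_K(x)\ge c\}
\]
is dense in $Z$.
\end{definition}

The next proposition is due to Sinn \cite[Remark~3.2 and Corollary~3.9]{Sinn}. We include the argument because we use a dense set of points in place of his general point.

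\begin{proposition}\label{prop:sinn}
Let $Z\subsetneq\CC^n$ be irreducible. Then $\overline Z^*$ is a component of $\overline{\partial_aK^\circ}$ if and only if $Z$ is active and $Z\cap\Ex(K)$ is dense in $Z$. Every component of $\overline{\partial_aK^\circ}$ arises in this way.
\end{proposition}

\begin{proof}
For $x\in\partial K$, put $\Phi(x)=\{l\in N_K(x)\mid\langle l,x\rangle=-1\}\subseteq\partial K^\circ$. Since $0\in\Int(K)$, we have $\dim\Phi(x)=\dim N_K(x)-1$.

Let $Z$ be active, and let $U$ be a smooth piece of $S_Z$. For $x\in U$, each $l\in\Phi(x)$ attains its minimum on $U$ at $x$, so it vanishes on $T_xZ$. These pairs $(x,l)$ form a subset of $C(\overline Z)$ of dimension at least $(n-c)+(c-1)=n-1$, which is therefore dense. Hence $\overline Z^*\subseteq\overline{\partial_aK^\circ}$.

Suppose also that $Z\cap\Ex(K)$ is dense, with smooth piece $U'$. The real points of $C(\overline Z)$ over $U'$ are dense, so one of them, $(x,H)$, has $H\in\Reg(\overline Z^*)$. By biduality, the fiber of $C(\overline Z)$ over $H$ is a real linear subspace of $\overline Z$ through $x$, of dimension $n-1-\dim\overline Z^*$. If this dimension were positive, $x$ would be the midpoint of a segment in $U'\subseteq K$. So $\overline Z^*$ is a hypersurface, and hence a component.

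Conversely, let $Y$ be a component of $\partial_aK^\circ$, and let $U$ be a smooth piece of $Y\cap\partial K^\circ$. Let $l\in U$, and let $x\in K$ satisfy $\langle l,x\rangle=-1$. The function $1+\langle\cdot,x\rangle$ is nonnegative on $U$ and zero at $l$, so it defines the tangent hyperplane of $Y$ at $l$. Hence $x=x(l)$ is unique, and so it is an extreme point. The pairs $(x(l),l)$ form an $(n-1)$-dimensional, hence dense, subset $\Sigma$ of $C(\overline Y^*)$. Thus $\overline Y^*=\overline Z$, where $Z$ is the Zariski closure of the extreme points $x(l)$. The part of $\Sigma$ over $Z\setminus S_Z$ has dimension at most $(n-c)+(c-2)=n-2$. So the part over $S_Z$ is dense in $C(\overline Z)$, and $Z$ is active. By biduality, $Z$ is the only variety with $\overline Z^*=\overline Y$.
\end{proof}

\section{Multiplicity Loci of Hypersurfaces}\label{sec:mult}

In this section $f\in\CC[x_1,\dots,x_n]$ is any square-free polynomial of degree $d\ge2$, and $X=\VV(f)$. We write $D_v$ for the derivative in the direction $v$.

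\begin{definition}
For $x\in X$, the \emph{multiplicity} $m=m(x)$ and the \emph{tangent form} $f_x\ne0$ are defined by $f(x+sv)=s^mf_x(v)+O(s^{m+1})$. Put
\begin{align*}
E_x&=\operatorname{span}_\CC\{\nabla\partial^\alpha f(x)\mid|\alpha|=m-1\},\\
\Gamma_x&=\text{the Zariski closure of }\{\nabla f_x(v)/f_x(v)\mid v\in\CC^n,\ f_x(v)\ne0\}.
\end{align*}
For an irreducible $Z\subseteq X$, let $m_Z$ be the minimum of $m(x)$ on $Z$, and let $U_Z$ be the dense open set $\{x\in\Reg(Z)\mid m(x)=m_Z\}$.
\end{definition}

The space $E_x^\perp$ is known in resolution of singularities as Hironaka's directrix. We call $Z$ a \emph{reduced component} of an ideal $J$ if $J$ generates the ideal of $Z$ near a general point of $Z$. Equivalently, the ideal of $Z$ is a minimal prime of $J$ and equals the corresponding primary component.

\begin{lemma}\label{lem:basic}
Let $x\in X$ have multiplicity $m$.
\begin{enumerate}[\upshape(i)]
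\item We have $E_x^\perp=\{v\mid D_vf_x=0\}$ and $\Gamma_x\subseteq E_x$.
\item If $m=1$, then $\dim\Gamma_x=1$. If $m\ge2$, then $\dim\Gamma_x$ is the rank of the Hessian matrix of $f_x$ over $\CC(v)$.
\item Let $Z\subseteq X$ be irreducible of codimension $c$. If $x\in U_Z$, then $E_x\subseteq(T_xZ)^\perp$, and so
\begin{equation}\label{eq:chain}
\dim\Gamma_x\le\dim E_x\le c.
\end{equation}
Moreover, $Z$ is a reduced component of some $J_k$ if and only if $\dim E_x=c$ for some $x\in U_Z$. In that case $k=m_Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The derivatives of order $m-1$ of the form $D_vf_x$ are the constants $\langle\nabla\partial^\alpha f(x),v\rangle$. This gives the formula for $E_x^\perp$. It follows that all values of $\nabla f_x$ annihilate $E_x^\perp$.

(ii) The case $m=1$ is clear. For $m\ge2$, the maps $\nabla f_x$ and $\nabla f_x/f_x$ are homogeneous of nonzero degrees and pointwise proportional. So they have the same image on $\{f_x\ne0\}$. Its dimension is the generic rank of the differential of $\nabla f_x$.

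(iii) The generators of $J_m$ with $|\alpha|<m-1$ have zero gradient at $x$. Hence $E_x^\perp$ is the Zariski tangent space at $x$ of the scheme defined by $J_m$. For $x\in U_Z$ this scheme contains $Z$, so $T_xZ\subseteq E_x^\perp$.

If $\dim E_x=c$, the local ring of the scheme at $x$ has embedding dimension $\dim Z$ and Krull dimension at least $\dim Z$. It is therefore regular, so it is a domain of dimension $\dim Z$, and it equals the local ring of $Z$. Conversely, suppose that $J_k$ generates the ideal of $Z$ near $x\in U_Z$. Then its generators vanish at $x$, and their gradients span a space of dimension $c>0$. This forces $k=m_Z$ and $\dim E_x=c$.
\end{proof}

On $U_Z$, the coefficients of $f_x$ are polynomials in $x$. So each of the conditions $\dim\Gamma_x=c$ and $\dim E_x=c$ defines a Zariski open subset of $U_Z$.

\begin{definition}
An irreducible $Z\subseteq X$ is a \emph{Hessian subvariety} of $f$ if $\dim\Gamma_x=\codim Z$ for some, and hence for general, $x\in U_Z$. The set of Hessian subvarieties is denoted by $\HH(f)$.
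\end{definition}

By Lemma~\ref{lem:basic}(ii), this agrees with the definition in the introduction. By Lemma~\ref{lem:basic}(iii), each $Z\in\HH(f)$ is a reduced component of $J_{m_Z}$. In particular, $\HH(f)$ is finite.

\begin{remark}
A reduced component need not be Hessian. For the Perazzo cubic $x_1x_4^2+x_2x_4x_5+x_3x_5^2$, the five partial derivatives are linearly independent but algebraically dependent. So $\dim\Gamma_0<\dim E_0=5$.
\end{remark}

We now compare these varieties with the Whitney list. A pair of manifolds $(M,N)$ satisfies \emph{Whitney's condition~(a)} at $x\in N$ if $T_xN$ lies in every limit of spaces $T_{x_k}M$ with $x_k\to x$. As in the algorithms of \cite{DLYZ}, we work over $\CC$ and take Zariski closures.

\begin{definition}[{\cite[Section~3]{DLYZ}}]\label{def:whitney}
Put $F_0=X$ and $F_1=\Sing(X)$. For $i\ge2$, let $F_i$ be the union of $\Sing(F_{i-1})$ with the Zariski closure of the set of points where condition~(a) fails for some pair $(F_j\setminus F_{j+1},\Reg(F_{i-1}))$, $j\le i-2$.
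\end{definition}

The following lemma is a form of the classical fact that tangent hyperplanes of the tangent cone are limits of tangent hyperplanes; see \cite{LT,FT}. For hypersurfaces there is a short direct proof.

\begin{lemma}\label{lem:limit}
Let $x\in X$ and $v\notin E_x^\perp$. Then there are points $x_k\in\Reg(X)$ tending to $x$ such that $T_{x_k}X$ converges to a hyperplane not containing $v$.
\end{lemma}

\begin{proof}
Choose affine coordinates $(a,b)\in\CC^{n-1}\times\CC$ with $x=0$ and $v=(0,1)$. Consider the polynomial
\[
\varphi(a,b,s)=s^{-m}f(sa,sb),\qquad\varphi(a,b,0)=f_x(a,b).
\]
It is square-free after inverting $s$, and it is not divisible by $s$, so it is square-free. Since $\partial_bf_x\ne0$, it has positive degree in $b$. Hence $\varphi$ and $\partial_b\varphi$ are coprime in $\CC(a,s)[b]$. So the ideal $\langle\varphi,\partial_b\varphi\rangle$ contains a polynomial $s^jR(a,s)$ with $R(a,0)\not\equiv0$.

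Choose $a_0$ such that $R(a_0,0)\ne0$ and $f_x(a_0,\cdot)$ is not constant. Let $|b|<\rho$ be a disc containing all roots of $f_x(a_0,\cdot)$. For $a$ in a small polydisc $\Delta$ around $a_0$ and for small $s$, we have $R(a,s)\ne0$, and $\varphi(a,\cdot,s)$ has no root with $|b|=\rho$. The number of its roots in the disc is then constant and positive. For $s\ne0$ these roots are simple. As $\Delta$ is simply connected, for each small $s\ne0$ there is a holomorphic function $\beta_s$ on $\Delta$ with $|\beta_s|<\rho$ and $\varphi(a,\beta_s(a),s)=0$.

The points $(sa_0,s\beta_s(a_0))$ are regular points of $X$ and tend to $x$ as $s\to0$. Their tangent hyperplanes are $db=\langle\nabla\beta_s(a_0),da\rangle$. By Cauchy's estimate, $\nabla\beta_s(a_0)$ is bounded. So along a sequence $s\to0$ these hyperplanes converge to some $db=\langle\xi,da\rangle$, which does not contain $v$.
\end{proof}

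\begin{proposition}\label{prop:whitney}
Every reduced component $Z$ of an ideal $J_m$ is an irreducible component of some $F_i$.
\end{proposition}

\begin{proof}
Choose $i$ with $Z\subseteq F_i$ and $Z\not\subseteq F_{i+1}$. If $i=0$, then $m=m_Z=1$, and $Z$ is a component of $X$. Otherwise, take $x\in U_Z\setminus F_{i+1}$ with $\dim E_x=\codim Z$. Then $x\in\Reg(F_i)$, and $(\Reg(X),\Reg(F_i))$ satisfies condition~(a) at $x$. Lemma~\ref{lem:limit} gives $T_xF_i\subseteq E_x^\perp=T_xZ$. So the component of $F_i$ through $x$ is $Z$.
\end{proof}

\section{Multiplicity Loci of Algebraic Boundaries of Convex Semi-Algebraic Sets}\label{sec:main}

We return to the case $\VV(f)=\partial_aK$. Convexity enters through the following lemma, which holds at every boundary point. Its proof uses the logarithmic barrier of interior point methods. G\"uler \cite{Guler} studied the gradient map of this barrier for hyperbolic polynomials. In our setting $f_x$ need not be hyperbolic, and it may vanish inside $T_K(x)$.

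\begin{lemma}\label{lem:key}
Let $x\in\partial K$. Then $f_x$ vanishes on the boundary of $T_K(x)$, and
\[
N_K(x)\subseteq\Gamma_x\subseteq E_x .
\]
\end{lemma}

\begin{proof}
Write $T=T_K(x)$, $m=m(x)$ and $K_s=(K-x)/s$. The sets $K_s$ increase as $s\downarrow0$. Their union is convex with closure $T$, so it contains $\Int(T)$.

Let $v\in\partial T$ and $\varepsilon>0$. Choose $v'\in\Int(T)$ and $v''\notin T$ within distance $\varepsilon$ of $v$. For all small $s$ we have $v'\in K_s$ and $v''\notin K_s$. So the segment $[v',v'']$ contains a point $v_s\in\partial K_s$, and $s^{-m}f(x+sv_s)=0$. Any limit point of the $v_s$ as $s\to0$ is a zero of $f_x$ within distance $\varepsilon$ of $v$. As $\varepsilon$ is arbitrary, $f_x(v)=0$.

Now let $l\in N_K(x)$, so that $l\ge0$ on $T$. For $\varepsilon>0$, consider the function
\[
v\longmapsto|f_x(v)|\exp\bigl(-\langle l,v\rangle-\varepsilon|v|^2\bigr)
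\]
on $T$. It vanishes on $\partial T$, tends to zero at infinity, and is not identically zero. So it attains its maximum at some $v_\varepsilon\in\Int(T)$ with $f_x(v_\varepsilon)\ne0$. At this point
\[
\frac{\nabla f_x(v_\varepsilon)}{f_x(v_\varepsilon)}=l+2\varepsilon v_\varepsilon .
\]
Pairing with $v_\varepsilon$ and using Euler's identity, we get
\[
m=\langle l,v_\varepsilon\rangle+2\varepsilon|v_\varepsilon|^2\ge2\varepsilon|v_\varepsilon|^2 .
\]
Hence $|2\varepsilon v_\varepsilon|^2\le2\varepsilon m$. Letting $\varepsilon\to0$ shows that $l\in\Gamma_x$. The second inclusion is Lemma~\ref{lem:basic}(i).
\end{proof}

In particular, every linear function minimized on $K$ at $x$ is a linear combination of the gradients $\nabla\partial^\alpha f(x)$ with $|\alpha|=m(x)-1$. This is a Lagrange multiplier rule that needs no constraint qualification.

\begin{definition}
A real form $P$ on $\RR^{n+1}$ is \emph{hyperbolic} with respect to $e_0=(1,0,\dots,0)$ if $P(e_0)\ne0$ and $t\mapsto P(te_0-y)$ has only real roots for each $y\in\RR^{n+1}$. Its \emph{hyperbolicity cone} $\Lambda$ consists of those $y$ for which all these roots are nonnegative. The body $K$ is \emph{rigidly convex} if $\{(\lambda,\lambda x)\mid\lambda\ge0,\ x\in K\}$ is such a cone.
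\end{definition}

Compact spectrahedra with $0$ in their interior are rigidly convex \cite{HV}. We use the following result of G\aa rding \cite{Garding}: $P$ vanishes on $\partial\Lambda$ and nowhere in $\Int(\Lambda)$, and for $a\in\Int(\Lambda)$ and $y\in\Lambda$ all roots of $t\mapsto P(y+ta)$ are real and nonpositive.

The first case of the next lemma can also be deduced from the description of tangent cones of hyperbolicity cones by Saunderson and Chandrasekaran \cite[Theorem~5.9]{SC}, which uses the localizations of \cite{ABG}.

\begin{lemma}\label{lem:equal}
Let $x\in\partial K$. If $K$ is rigidly convex, or if $\VV(f_x)$ is irreducible, then $\dim N_K(x)=\dim E_x$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key}, it suffices to prove $\dim N_K(x)\ge\dim E_x$. Put $m=m(x)$.

Let $K$ be rigidly convex, with $P$ and $\Lambda$ as above. Since $P(1,\cdot)$ vanishes on $\partial K$, the homogenization $\hat f$ of $f$ divides $P$. After a change of sign, $\hat f>0$ on $\Int(\Lambda)$. For $a\in\Int(\Lambda)$ and $y\in\Lambda$, the polynomial $\hat f(y+ta)$ in $t$ has positive leading coefficient and only real nonpositive roots. So all its coefficients are nonnegative. Therefore
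\[
h_a=(D_a^{m-1}\hat f)(1,\cdot)
\]
is nonnegative on $K$. It vanishes at $x$, because $\hat f$ has multiplicity $m$ at $(1,x)$. Hence $\nabla h_a(x)\in N_K(x)$. As $a$ ranges over an open set, the operators $D_a^{m-1}$ span all homogeneous operators of order $m-1$ with constant coefficients. So each $\partial^\alpha f$ with $|\alpha|=m-1$ is a linear combination of the $h_a$, and $N_K(x)$ spans $E_x$.

Now let $f_x$ be a power of an irreducible form $q$. The boundary of $T=T_K(x)$ has dimension $n-1$, so by Lemma~\ref{lem:key} it is dense in $\VV(q)$. A real vector $v\in N_K(x)^\perp$ satisfies $\partial T+\RR v=\partial T$. Then $D_vq$ vanishes on $\partial T$, so $q$ divides $D_vq$, and $D_vq=0$. Thus $N_K(x)^\perp\subseteq E_x^\perp$ by Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{theorem}\label{thm:main}
Let $K\subseteq\RR^n$ be a semi-algebraic convex body with $0\in\Int(K)$ and $\partial_aK=\VV(f)$, where $f$ is square-free of degree $d$. Let $Z\subseteq\CC^n$ be an irreducible variety in which $Z\cap\Ex(K)$ is dense. Each of the following conditions implies the next.
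\begin{enumerate}[\upshape(A)]
\item $\overline Z^*$ is an irreducible component of $\overline{\partial_aK^\circ}$.
\item $Z$ is a Hessian subvariety of $f$.
\item $Z$ is a reduced component of one of the ideals $J_1,\dots,J_d$.
\item $Z$ is an irreducible component of one of the $F_i$.
\end{enumerate}
If $K$ is rigidly convex, or if $\VV(f_x)$ is irreducible for general $x\in Z$, then {\upshape(A), (B), (C)} are equivalent.
\end{theorem}

\begin{proof}
Note that $Z\subseteq\VV(f)$, and put $c=\codim Z$. Assume (A). By Proposition~\ref{prop:sinn}, $Z$ is active, so there is a point $x\in S_Z\cap U_Z$. Lemma~\ref{lem:key} and \eqref{eq:chain} give
\[
c\le\dim N_K(x)\le\dim\Gamma_x\le\dim E_x\le c .
\]
This proves (B). The implication (B)$\Rightarrow$(C) follows from Lemma~\ref{lem:basic}(iii), and (C)$\Rightarrow$(D) is Proposition~\ref{prop:whitney}.

Now assume (C) and one of the two additional hypotheses. By Lemma~\ref{lem:basic}(iii), $\dim E_x=c$ for general $x\in Z$. Since $Z\cap\partial K$ is dense, Lemma~\ref{lem:equal} gives $\dim N_K(x)=c$ on a dense subset of $Z$. So $Z$ is active, and (A) follows from Proposition~\ref{prop:sinn}.
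\end{proof}

\begin{remark}
Some hypothesis is needed for (B)$\Rightarrow$(A). Let $K\subseteq\RR^2$ be bounded in the four successive quadrants by the ellipses $x^2/a^2+y^2/b^2=1$ with $(a,b)=(1,1),(2,1),(2,\frac12),(1,\frac12)$. The first and third ellipses cross transversally at the extreme point $(2,1)/\sqrt5$. This point satisfies (B), but $\partial K$ is smooth there.
\end{remark}

Lemma~\ref{lem:key} restricts the tangent forms along a variety satisfying (A). We now show that there is no other restriction on an individual tangent form. A cone is \emph{proper} if it is closed and convex, has interior points, and contains no line.

\begin{proposition}\label{prop:forms}
Let $2\le c\le n$, and let $g$ be a nonzero real form in $c$ variables. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item The form $g$ vanishes on the boundary of a proper cone in $\RR^c$.
\item There are a body $K\subseteq\RR^n$, a variety $Z$ of codimension $c$ satisfying {\upshape(A)}, and a dense set of points $x\in S_Z\cap U_Z$ at which $f_x$ is a scalar multiple of $g\circ\pi_x$, for a linear surjection $\pi_x\colon\RR^n\to\RR^c$.
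\end{enumerate}
\end{proposition}

\begin{proof}
Assume (ii), and fix one such $x$. By Lemmas~\ref{lem:basic}(i) and~\ref{lem:key}, $\ker\pi_x\subseteq N_K(x)^\perp$. Equality holds since $\dim N_K(x)\ge c$. So $T_K(x)$ is the preimage under $\pi_x$ of a proper cone, and (i) follows from Lemma~\ref{lem:key}.

Assume (i), with cone $\Lambda$. Write $g=g_0h$, where the square-free form $g_0$ defines the Zariski closure of $\partial\Lambda$. Choose a linear form $\sigma$ that is positive on $\Lambda\setminus\{0\}$ and does not divide $h$. Choose $e\in\Int(\Lambda)$ with $\sigma(e)=1$. For $(u,v)\in\RR^{n-c}\times\RR^c$, put $w=v-|u|^2e$, where $|u|^2=\sum u_i^2$. Then $(u,w)$ is a polynomial coordinate system. Define
\[
K_1=\{(u,v)\mid w\in\Lambda,\ \sigma(v)\le1\},\qquad Z=\VV(w).
\]
The set $K_1$ is convex because $|u|^2$ is convex and $e\in\Lambda$. It is compact because $\sigma(v)=\sigma(w)+|u|^2$. Its boundary supplies the factor $g_0$, and we make one more cut to supply $h$.

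The set $Z\cap K_1$ lies in the subspace $\RR^{n-c}\times\RR e\ne\RR^n$. A thin ellipsoid around it gives a strictly concave quadratic polynomial $q$ that is positive on $Z\cap K_1$ and negative somewhere in $\Int(K_1)$. Fix an integer $k>\max(\deg g,2)$, and consider
\[
P=\sigma(w)^k\tilde q+\varepsilon h(w),
\]
where $\tilde q$ is a quadratic polynomial in $(u,v)$. This linear system embeds $\{\sigma(w)\ne0\}$ in a projective space, and $\sigma(w)$ does not divide $P$ if $\varepsilon\ne0$. By Bertini's theorem, $P$ is irreducible for general $(\tilde q,\varepsilon)$.

On the compact set $K_1\cap\{q=0\}$ we have $\sigma(w)>0$. Let $\chi$ be a smooth function that equals $1$ near this set and has compact support in $\{\sigma(w)>0\}$. Take $(\tilde q,\varepsilon)$ real, general and close to $(q,0)$, and put
\[
\psi=\tilde q+\varepsilon\chi\,h(w)/\sigma(w)^k,\qquad K=K_1\cap\{\psi\ge0\}.
\]
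Then $\psi$ is concave, positive on $Z\cap K_1$, and negative somewhere in $\Int(K_1)$. Its zeros in $K_1$ lie where $\chi=1$, and hence on $\VV(P)$. So $K$ is a convex body, and $g_0(w)P\cdot(1-\sigma(v))$ vanishes on $\partial K$. In particular, $K$ is the closure of a union of connected components of the complement of a hypersurface, and so it is semi-algebraic.

Near the origin, $K$ agrees with $\{w\in\Lambda\}$, so $g_0(w)$ divides $f$. Since $\partial K$ meets $\Int(K_1)$, the polynomial $P$ also divides $f$. It differs from the other factors because its degree in $(u,w)$ is at least $k$. So, up to a constant, $f$ is $g_0(w)P$ or $g_0(w)P\cdot(1-\sigma(v))$.

Let $x=(u_0,|u_0|^2e)$ with $|u_0|<1$. Such points are dense in $Z$. At $x$, the form $f_x$ is a nonzero multiple of $g\circ\pi_x$, where $\pi_x=d_xw$. The cone $N_K(x)$ contains $l\circ\pi_x$ for every $l$ that is nonnegative on $\Lambda$, so $x\in S_Z\cap U_Z$. Finally, the affine function
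\[
\sigma(v)-2\langle u_0,u\rangle+|u_0|^2=\sigma(w)+|u-u_0|^2
\]
is nonnegative on $K$ and vanishes there only at $x$. So $x\in\Ex(K)$. After a translation that puts $0$ in $\Int(K)$, Proposition~\ref{prop:sinn} gives (A).
\end{proof}

\section{Counting and Computing Hessian Subvarieties}\label{sec:count}

Let $Z\subsetneq\CC^n$ be irreducible and $0\le j\le n-1$. The \emph{polar degree} $\delta_j(Z)$ is the number of points of $C(\overline Z)\cap(L\times L')$, where $L\subseteq\PP^n$ and $L'\subseteq(\PP^n)^*$ are general linear subspaces of codimensions $j$ and $n-1-j$. We have $\delta_{\dim Z}(Z)=\deg Z$. By biduality, $\delta_0(Z)=\deg\overline Z^*$ if $\overline Z^*$ is a hypersurface.

We use B\'ezout's inequality in the following form \cite[Example~8.4.2]{Fulton}: the number of irreducible components of an intersection of projective hypersurfaces is at most the product of their degrees.

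\begin{theorem}\label{thm:plucker}
Let $f\in\CC[x_1,\dots,x_n]$ be square-free of degree $d\ge2$. For $0\le j\le n-1$,
\[
\sum_{Z\in\HH(f)}m_Z\,\delta_j(Z)\le d(d-1)^{n-1-j}.
\]
\end{theorem}

The method is the specialization of conormal spaces, developed by Kleiman \cite{Kleiman} and Sabbah \cite{Sabbah}; see \cite{BB} for a recent treatment. We show directly that the Hessian condition forces $C(\overline Z)$ to appear at least $m_Z$ times in the limit of the conormal spaces of $\{f=t\}$.

\begin{proof}
\emph{Step 1: choice of $L\times L'$.} Let $Z\in\HH(f)$ have codimension $c$. Consider the pairs $(x,v)\in U_Z\times\CC^n$ such that $f_x(v)\ne0$ and the differential of $\nabla f_x/f_x$ has rank $c$ at $v$. Send such a pair to $(x,H)\in C(\overline Z)$, where $H$ is the hyperplane through $x$ with normal $\nabla f_x(v)$. This map is dominant, since $\Gamma_x=(T_xZ)^\perp$ for general $x$. By Bertini's theorem, a general $L\times L'$ meets each $C(\overline Z)$ transversally in $\delta_j(Z)$ points, all in the image of this map. Moreover, none of these points lies on two of the spaces $C(\overline Z)$.

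\emph{Step 2: deformation of one point.} Fix one of these points $(x,H)$, coming from $(x,v)$, and put $m=m_Z$. Choose a holomorphic chart $\phi(u,w)$ of $\CC^n$ centered at $x$, with $u\in\CC^{n-c}$ and $w\in\CC^c$, in which $Z=\{w=0\}$. Since $f$ vanishes to order $m$ along $Z$, the function
\[
G(u,w,s)=s^{-m}f(\phi(u,sw))
\]
is holomorphic near $\{0\}\times\CC^c\times\{0\}$. The form $g(w)=G(0,w,0)$ is $f_x$ written in this chart. Rescaling $v$, we obtain $w_0$ such that $g(w_0)=1$, the normal of $H$ is $dg(w_0)$, and $\nabla g/g$ is locally biholomorphic at $w_0$.

The map $w\mapsto[\nabla g(w)]\in\PP^{c-1}$ is then a submersion at $w_0$. It is constant on the line $\CC w_0$, which is transversal to $\{g=1\}$ by Euler's identity. So its restriction to $\{g=1\}$ is locally biholomorphic at $w_0$.

Near $(0,w_0)$, the sets $M_s=\{(u,w)\mid G(u,w,s)=1\}$ form a holomorphic family of manifolds of dimension $n-1$. Define $\Psi_s\colon M_s\to\PP^n\times(\PP^n)^*$ by sending $(u,w)$ to the point $\phi(u,sw)$, together with the hyperplane through it whose normal in the chart is $(s\nabla_uG,\nabla_wG)$. These maps depend holomorphically on $s$. By the previous paragraph, $\Psi_0$ is a local parametrization of $C(\overline Z)$ at $(x,H)$. For $s\ne0$, the gradient of $f\circ\phi$ at $(u,sw)$ equals $s^{m-1}(s\nabla_uG,\nabla_wG)$. So $\Psi_s$ parametrizes an open set of regular points of $\{f=s^m\}$ with their tangent hyperplanes.

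By transversality and the implicit function theorem, $\Psi_s^{-1}(L\times L')$ has an isolated point $(u(s),w(s))$ that is holomorphic in $s$ and equals $(0,w_0)$ at $s=0$. Let $\hat f$ be the homogenization of $f$, and put $t=s^m$. For small $s\ne0$, the point $y=\phi(u(s),sw(s))$ is then an isolated solution of
\begin{equation}\label{eq:system}
f(y)=t,\qquad(1:y)\in L,\qquad\nabla(\hat f-tx_0^d)(1,y)\in\widehat{L'},
\end{equation}
where $\widehat{L'}$ is the affine cone over $L'$.

\emph{Step 3: the count.} Fix a small $t\ne0$. We have $sw(s)=sw_0+O(s^2)$ with $w_0\ne0$, so the $m$ roots of $s^m=t$ give $m$ distinct solutions. Solutions that come from different pairs $(x,H)$ are distinct too, since $y$ and its tangent hyperplane are close to $(x,H)$. Hence \eqref{eq:system} has at least $\sum_Zm_Z\delta_j(Z)$ isolated solutions. It consists of one equation of degree $d$, of $j$ linear equations, and of $n-1-j$ equations of degree at most $d-1$. B\'ezout's inequality completes the proof.
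\end{proof}

\begin{corollary}\label{cor:degree}
Let $K$, $f$ and $d$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[\upshape(i)]
\item The Hessian subvarieties of codimension $c$ satisfy $\sum m_Z\deg Z\le d(d-1)^{c-1}$. In particular, $\sum_{Z\in\HH(f)}\deg Z\le d^n$, and $\partial_aK^\circ$ has at most $d^n$ components.
\item We have $\deg\partial_aK^\circ\le d(d-1)^{n-1}$, with equality if and only if $\overline{\partial_aK}$ is smooth.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $j=n-c$ in Theorem~\ref{thm:plucker}, and use $\sum_{c=1}^n(d-1)^{c-1}\le d^{n-1}$. By Proposition~\ref{prop:sinn} and Theorem~\ref{thm:main}, each component of $\overline{\partial_aK^\circ}$ is dual to a member of $\HH(f)$.

(ii) The degree of $\partial_aK^\circ$ is the sum of $\delta_0(Z)$ over the varieties satisfying (A). So the inequality follows from the case $j=0$. If equality holds, all these varieties have $m_Z=1$. Step~1 above then gives $d(d-1)^{n-1}$ distinct regular points of $\VV(f)$ that are isolated in
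\[
\{y\in\PP^n\mid\hat f(y)=0,\ \nabla\hat f(y)\in\widehat{L'}\}.
\]
By B\'ezout's inequality, this set has no other points. It contains $\Sing(\overline{\partial_aK})$, which is therefore empty.

Conversely, if $\overline{\partial_aK}$ is smooth, then $\HH(f)=\{\partial_aK\}$. So $\overline{\partial_aK^\circ}$ is the dual of a smooth hypersurface of degree $d$, and its degree is $d(d-1)^{n-1}$ by the classical Pl\"ucker formula.
\end{proof}

Equality in (ii) occurs for all $n,d\ge2$. Indeed, adding a small general real polynomial of degree $d$ to $1-|x|^2$ gives a smooth projective hypersurface with a convex oval near the unit sphere.

The list $\HH(f)$ is computed by Algorithm~\ref{alg:hessian}. It decomposes $d$ ideals in the original $n$ variables, each generated in degree at most $d$. It uses no conormal spaces and no recursion.

\begin{algorithm}
\caption{Compute the Hessian subvarieties}\label{alg:hessian}
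\KwIn{A square-free $f\in\CC[x_1,\dots,x_n]$ of degree $d$.}
\KwOut{The list $\mathcal L$ of prime ideals of the members of $\HH(f)$.}
\begin{enumerate}[1.]
\item Let $\mathcal L$ be the list of minimal primes of $\langle f\rangle$.
\item For $m=2,\dots,d$:
\begin{enumerate}[(a)]
\item form the Hessian matrix $H_m$, with respect to $v$, of $\sum_{|\alpha|=m}\partial^\alpha f(x)\,v^\alpha/\alpha!$;
\item compute the minimal primes of $J_m$;
\item add such a prime $\mathfrak p$, of codimension $c$, to $\mathcal L$ if some $c\times c$ minor of $H_m$ is nonzero modulo $\mathfrak p$.
\end{enumerate}
\item Return $\mathcal L$.
\end{enumerate}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg:hessian} is correct.
\end{proposition}

\begin{proof}
Step~1 finds the Hessian subvarieties with $m_Z=1$. By Lemma~\ref{lem:basic}(iii), each of the others is examined in Step~2 with $m=m_Z$. Let $Z$ be any component of $\VV(J_m)$, $m\ge2$. If $m_Z>m$, then $H_m$ vanishes on $Z$, and $Z$ is not added in this round. If $m_Z=m$, then by Lemma~\ref{lem:basic}(ii) and \eqref{eq:chain} the test succeeds exactly when $Z\in\HH(f)$.
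\end{proof}

\section{Examples}\label{sec:examples}

We first revisit the two examples of \cite{DLYZ}. We then compare the two lists further and show that the order $d^n$ cannot be improved.

\subsection{Xano}

\begin{example}
In Example~\ref{ex:intro}, put $b=y+2$ and $w=z+1$. Then $f=h\cdot(b-3)$ with $h=x^4+w^3-bw^2$. The singular locus consists of the line $L=\VV(x,w)$ and the irreducible quartic curve $Q=\VV(h,b-3)$. The points of multiplicity $3$ are $p$ and $p'$, given on $L$ by $b=0$ and $b=3$. By \cite[Example~6.1]{DLYZ}, the Whitney list consists of $L$, $Q$, $p$, $p'$ and the two components of $\VV(f)$. The tangent forms at general points are as follows.
\[
\begin{array}{c|c|c|c}
Z&\text{tangent form}&\text{Hessian rank}&\codim Z\\\hline
Q&dh\cdot db&2&2\\
L&-b(b-3)\,dw^2&1&2\\
p&-3\,dw^2(dw-db)&2&3\\
p'&-3\,dw^2\,db&2&3
\end{array}
\]
Hence $\HH(f)=\{\VV(h),\VV(b-3),Q\}$. The dual of the plane $\VV(b-3)$ is a point. The function $w+x^4/w^2$ has positive definite Hessian for $w>0$ and $x\ne0$, so extreme points of $K$ are dense in $\VV(h)$ and in $Q$. Both varieties are active, since $-h$ and $3-b$ are nonnegative on $K$. So $\partial_aK^\circ$ has exactly two components, dual to $\VV(h)$ and to $Q$.
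\end{example}

\subsection{Teardrop}

\begin{example}
With $u=x-1$, the perturbed teardrop of \cite[Example~3.20]{Sinn} and \cite[Example~6.2]{DLYZ} has
\[
f=(z^2+y^2-2u^2-u^3)(y^2-25u^2)+\tfrac1{10}uyz^2 .
\]
Its tip $p$, given by $u=y=z=0$, lies on the singular line $\VV(u,y)$ and is missed by the iterated singular loci. Put $q=y^2+\frac1{10}uy-25u^2$. At the point of this line with $z=z_0\ne0$, the tangent form is $z_0^2q$, so the multiplicity is $2$. At the tip it is $4$, and
\[
f_p=z^2q+(y^2-2u^2)(y^2-25u^2).
\]
The coefficient of $z^4$ in the Hessian determinant of $f_p$ is $-6q\det(\operatorname{Hess}q)\ne0$. So Algorithm~\ref{alg:hessian} finds $p$ as a reduced component of $J_4$.
\end{example}

\subsection{Two Ellipses}

\begin{example}\label{ex:ellipses}
Let $q_1=1-x^2-y^2$ and $q_2=q_1+y(x-1)$. The body $K=\{q_1\ge0,\ q_2\ge0\}$ is an intersection of two elliptical discs, and hence a spectrahedron. Here $f=q_1q_2$, and $F_1$ consists of the two extreme points $(\pm1,0)$. The tangent form is $4v_1(v_1-v_2)$ at $(-1,0)$, and it is $4v_1^2$ at $(1,0)$. By Theorem~\ref{thm:main}, the first point contributes a line to $\partial_aK^\circ$. The second satisfies (D) but not (C).
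\end{example}

\subsection{Many Cusps}

\begin{example}\label{ex:cusps}
Let $f=h_1^2+h_2^3+\dots+h_n^3$, where the $h_i$ are general real polynomials with $\deg h_1=3k$ and $\deg h_i=2k$ for $i\ge2$. Thus $d=6k$. The projective hypersurfaces defined by the $h_i$ meet transversally in $3k(2k)^{n-1}$ points of $\CC^n$. By Bertini's theorem, applied to the linear system spanned by $h_1^2,h_2^3,\dots,h_n^3$, these are the only singular points of $\overline{\VV(f)}$. This hypersurface is irreducible, because its singularities are isolated and, for $n=2$, are cusps.

Choose $(h_1,\dots,h_n)$ close to $(1,|x|^2-2,0,\dots,0)$. Then $\VV(f)$ has a real oval that is $C^2$-close to the unit sphere. It bounds a convex body $K$ with $\partial_aK=\VV(f)$. At each singular point the tangent form is $(dh_1)^2$, which has Hessian rank $1$. So $\HH(f)=\{\VV(f)\}$, whereas the Whitney list has $1+d^n/(2\cdot3^{n-1})$ members.
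\end{example}

\subsection{Many Vertices}

\begin{example}\label{ex:vertices}
Let $k\ge2$. Put $h_i=x_{i+1}-x_i^k$ for $i<n$, and $q=h_1+\dots+h_{n-1}-h_{n-1}^2$. These polynomials vanish on the curve $\gamma(t)=(t,t^k,\dots,t^{k^{n-1}})$. The Hessian form of $q$ at $\gamma(1)$ is
\[
-k(k-1)(v_1^2+\dots+v_{n-1}^2)-2(v_n-kv_{n-1})^2,
\]
which is negative definite. Let $B$ be a closed ball centered at $\gamma(1)$, inside the positive orthant, on which the Hessian of $q$ stays negative definite.

Choose $k^n-1$ distinct real numbers $t_\nu$ with $\gamma(t_\nu)\in\Int(B)$. Writing exponents in base $k$, we find a real polynomial $h$ of degree at most $n(k-1)$ with $h(\gamma(t))=\prod_\nu(t-t_\nu)$. Put $h_n=q+\varepsilon h$ for a small $\varepsilon>0$. Then all $h_i$ are concave on $B$, and so
\[
K=B\cap\{h_1\ge0,\dots,h_n\ge0\}
\]
is convex. At each $\gamma(t_\nu)$, all $h_i$ vanish. Their gradients there are independent, because the first $n-1$ are independent and annihilate $\gamma'(t_\nu)$, while the last does not. So $K$ has interior points, and each $\gamma(t_\nu)$ is an extreme point with an $n$-dimensional normal cone.

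Translate $K$ so that $0\in\Int(K)$. By Proposition~\ref{prop:sinn}, $\partial_aK^\circ$ contains at least $k^n-1$ hyperplanes, while $d\le(n-1)k+nk+2\le2nk$. Thus, for fixed $n$, every complete list of candidates has on the order of $d^n$ members or more in the worst case.
\end{example}

\begin{thebibliography}{99}

\bibitem{ABG} M.~F. Atiyah, R.~Bott, and L.~G\aa rding. Lacunas for hyperbolic differential operators with constant coefficients~I. \emph{Acta Math.}, 124, 1970.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BB} V.~Borovik and C.~Briand. Degenerating discriminants. arXiv:2607.17966, 2026.

\bibitem{DLYZ} Z.~Dai, Z.~Li, Z.-H. Yang, and L.~Zhi. Whitney stratification of algebraic boundaries of convex semi-algebraic sets. arXiv:2406.04681, 2024.

\bibitem{FS} H.~Fawzi and M.~Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.

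\bibitem{Fulton} W.~Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.

\bibitem{Garding} L.~G\aa rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.}, 8, 1959.

\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov, and A.~V. Zelevinsky. \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.

\bibitem{FT} A.~Giles Flores and B.~Teissier. Local polar varieties in the geometric study of singularities. \emph{Ann. Fac. Sci. Toulouse Math.}, 27, 2018.

\bibitem{Guler} O.~G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.}, 22, 1997.

\bibitem{HN} M.~Helmer and V.~Nanda. Conormal spaces and Whitney stratifications. \emph{Found. Comput. Math.}, 23, 2023, with a correction in the same journal.

\bibitem{HV} J.~W. Helton and V.~Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.}, 60, 2007.

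\bibitem{Kleiman} S.~L. Kleiman. About the conormal scheme. In \emph{Complete Intersections}, Lecture Notes in Math. 1092. Springer, 1984.

\bibitem{LT} D.~T. L\^e and B.~Teissier. Limites d'espaces tangents en g\'eom\'etrie analytique. \emph{Comment. Math. Helv.}, 63, 1988.

\bibitem{NR} J.~Nie and K.~Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.}, 20, 2009.

\bibitem{PSW} D.~Plaumann, R.~Sinn, and J.~L. Wesner. Families of faces and the normal cycle of a convex semi-algebraic set. arXiv:2104.13306, 2021.

\bibitem{RS} K.~Ranestad and B.~Sturmfels. The convex hull of a variety. In \emph{Notions of Positivity and the Geometry of Polynomials}. Birkh\"auser, 2011.

\bibitem{Sabbah} C.~Sabbah. Quelques remarques sur la g\'eom\'etrie des espaces conormaux. \emph{Ast\'erisque}, 130, 1985.

\bibitem{SC} J.~Saunderson and V.~Chandrasekaran. Terracini convexity. \emph{Math. Program.}, 198, 2023. arXiv:2010.00805.

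\bibitem{Sinn} R.~Sinn. Algebraic boundaries of convex semi-algebraic sets. \emph{Res. Math. Sci.}, 2, 2015. arXiv:1405.7822.

\bibitem{SU} B.~Sturmfels and C.~Uhler. Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. \emph{Ann. Inst. Statist. Math.}, 62, 2010.

\end{thebibliography}

\end{document}
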